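# Random Hierarchies for Minimax Optimal Top-Down Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down forecasting divides the forecast of a parent series among its $K$ children using estimated proportions. The classical estimate averages the shares seen in $n$ past periods, and on lumpy data it can need order $K$ periods to become accurate. We ask whether inserting meaningless intermediate levels can repair this. We show that running the same rule down random binary hierarchies, and averaging the results, gives an unbiased and coherent estimate that is minimax optimal up to a constant. Under Dirichlet proportions its expected $\ell_1$ error is at most $26/\sqrt n$, for every $K$, every mean vector and every concentration. The guarantee extends to demand made of orders of arbitrary unknown sizes, and to data with zeros, where each nonzero entry counts as one observation. Finally, we show that in a basic Dirichlet example $\Theta(\log K)$ hierarchies are necessary and sufficient for the optimal squared error.

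## 1 Introduction

A retailer who has forecast the sales of a department must still divide that forecast among thousands of items. This is hard when demand is lumpy. On any given day a few large orders account for most of the volume, so the average of past daily shares mostly records where those orders happened to land.

Das, Kong, Paria and Sen (2022) model such shares by a Dirichlet distribution. They support the top-down strategy with a regression example in which the shares are $\mathrm{Dir}(1/K,\dots,1/K)$ and are estimated by their historical averages. With $d$ covariates, top-down beats bottom-up by a factor $\Omega(\min(K,d))$. The cap at $d$ comes from the error in the estimated proportions.

A Dirichlet vector remains Dirichlet when its coordinates are grouped, and also when it is normalized within a group. Their model therefore stays correctly specified after *any* artificial levels are inserted between a parent and its children. The historical-proportions estimate does change, because a product of averages differs from an average of products. This suggests a question: **how much can top-down forecasting gain from hierarchies that carry no information about the series?**

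Experiments suggest that arbitrary hierarchies can be useful. Zhang, Panagiotelis and Li (2024) found that randomly permuted hierarchies reconcile about as well as clustered ones. Moretti, Alippi and Cini (2026) improved neural forecasters by training and averaging over sampled hierarchies. In classification, Frank and Kramer (2004) averaged products of split probabilities over random binary trees. Thus averaging over trees is an existing idea. To our knowledge, it has not been shown to attain a minimax rate for proportions, and the number of trees required was not known.

In this paper we answer the question for a model that contains the Dirichlet and Dirichlet–multinomial families. Each period brings orders of arbitrary sizes, each order goes to child $i$ with probability $p_i$, and only the children's totals are recorded. If period $t$ has $M_t$ orders, averaging over random hierarchies estimates $p$ with $\ell_1$ error
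$$O\left(\sqrt{\frac{K}{\sum_t\min(M_t,K)}}\right),$$
and we prove a matching lower bound. Up to $K$ orders per period, this is the rate of an observer who sees the destination of every order. The estimator needs no likelihood and no knowledge of the number or sizes of the orders.

We also show that one artificial hierarchy, however well designed, loses a logarithmic factor, and that about $\log K$ hierarchies remove it. Lastly, we treat proportions that depend on covariates, a case left open in the analysis of Das et al., and obtain a prediction rate that does not depend on $K$.

## 2 Background

Consider a parent with children $[K]=\{1,\dots,K\}$, where $K\ge2$. Child $i$ has value $y_{t,i}\ge0$ in period $t\in[n]$. For a vector $v$ and a set $A$, write $v(A)=\sum_{i\in A}v_i$. The target $p$ is a probability vector with positive entries, and $p_A$ denotes $p$ conditioned on $A$. The letter $C$ denotes a universal constant whose value may change.

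**Hierarchy.** A hierarchy $T$ is a rooted tree with leaves $[K]$. We identify each node with the set of leaves below it.

**Historical proportions.** Call period $t$ *active* for $A$ if $y_t(A)>0$, and let $n_A$ be the number of active periods. If $n_A\ge1$, set
$$\hat a_{A,i}=\frac1{n_A}\sum_{t:\,y_t(A)>0}\frac{y_{t,i}}{y_t(A)},\qquad i\in A.$$
The top-down estimate along $T$ is defined by
$$\hat p^T([K])=1,\qquad \hat p^T(S)=\hat p^T(A)\,\hat a_A(S)\quad\text{for each child }S\text{ of }A. \tag{1}$$
A node with no active period receives mass zero, as do its descendants. The leaf masses sum to one, so multiplying them by a parent forecast gives coherent forecasts. With no intermediate levels, (1) is the rule of Gross and Sohl (1990) analyzed by Das et al. We call this the *flat rule*.

**Losses.** Our main loss is $\|\hat p-p\|_1$. It is the weighted absolute percentage error of the children's estimated means when the parent's mean is known. We also use
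$$\chi^2(\hat p)=\sum_i\frac{(\hat p_i-p_i)^2}{p_i}\ \ge\ \|\hat p-p\|_1^2 .$$

Further related work is discussed in Appendix A.

## 3 The Model

**Modeling orders.** Period $t$ has $M_t\in\{1,2,\dots,\infty\}$ orders, with positive summable sizes $w_{t,j}$. Their labels $Z_{t,j}$ are i.i.d. with law $p$ and independent of all the sizes. We observe only
$$y_{t,i}=\sum_j w_{t,j}\,\mathbf 1\{Z_{t,j}=i\}.$$
The expected share of child $i$ is $p_i$. The sizes may be deterministic, heavy-tailed, seasonal or dependent over time. After normalization, each period is a species sampling model (Pitman, 1996). Two standard examples are the following.

- *Dirichlet proportions.* Stick-breaking sizes with parameter $\beta$ give $y_t\sim\mathrm{Dir}(\beta p)$, with $M_t=\infty$ (Sethuraman, 1994).
- *Dirichlet–multinomial counts.* Group $m$ units into orders by the Chinese restaurant process. Unit $j+1$ starts a new order with probability $\beta/(\beta+j)$, independently over $j$. Then $y_t$ is Dirichlet–multinomial with parameters $(m,\beta p)$ (Blackwell and MacQueen, 1973). The expected number of orders is $\mu=\sum_{j=0}^{m-1}\beta/(\beta+j)$.

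**The estimator.** Give each child an infinite sequence of independent fair signs. Let $\mathcal P_\ell$ be the partition of $[K]$ by the first $\ell$ signs. These partitions almost surely end in singletons and define a random binary hierarchy $T$. A cell that does not split contributes a factor of one in (1). Define
$$\bar p=\mathbb E_T\,\hat p^T,\qquad \bar p^{(B)}=\frac1B\sum_{b=1}^B\hat p^{T_b},$$
where $T_1,\dots,T_B$ are independent copies of $T$. Both estimates are unchanged if each $y_t$ is rescaled.

**Why extra levels help.** Suppose $p$ is uniform and one order carries a fraction $1-\epsilon$ of each period's volume. The flat rule puts mass at least $1-\epsilon$ on at most $n$ children. Its error is at least $2(1-\epsilon-n/K)$, however many small orders there are. In (1), each large order enters only one branch. The other branch is renormalized, which lets its smaller orders count.

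**Computation.** Evaluating (1) on one hierarchy takes $O(nK)$ arithmetic operations. Since $\mathrm{Var}_T(\hat p^T_i)\le\bar p_i$, we always have $\mathbb E\|\bar p^{(B)}-\bar p\|_1\le\sqrt{K/B}$. Theorem 4.3 gives a much smaller sufficient $B$ for positive data.

## 4 Theoretical justification for random hierarchies

The first result bounds the error in terms of the expected number of nonzero observations of each series,
$$\nu_i=\sum_{t=1}^n\Pr(y_{t,i}>0).$$
It is proved in Appendix B.2.

**Theorem 4.1 (Error of the averaged estimate).** *Suppose the lists of order sizes are independent across periods; in particular, they may be deterministic. Then $\mathbb E\hat p^T=p$ for every hierarchy $T$, and*
$$\mathbb E\|\bar p-p\|_1\le 26\sum_{i=1}^K\frac{p_i}{\sqrt{\max(1,\nu_i)}}.$$
*If every $M_t$ is infinite, the bound is $26/\sqrt n$.*

For dependent sizes the theorem applies conditionally on the sizes. The next result, proved in Appendix B.3, shows that the same estimator is optimal in three different classes.

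**Theorem 4.2 (Minimax optimality).** *Consider any of the following classes, with $p$ arbitrary.*

1. *Period $t$ has at least $m_t\ge1$ orders, and the sizes are otherwise arbitrary. Set $N=\sum_t\min(m_t,K)$.*
2. *The $y_t$ are i.i.d. $\mathrm{Dir}(\beta p)$, with $\beta>0$. Set $N=n(K+\beta)$.*
3. *The $y_t$ are i.i.d. Dirichlet–multinomial with parameters $(m,\beta p)$, with $0<\beta\le K$. Set $N=n\min(\mu,K)$.*

*With suprema taken over the class,*
$$\frac1{48}\min\Big(1,\sqrt{K/N}\Big)\le\inf_{\hat p}\sup\mathbb E\|\hat p-p\|_1\le\sup\mathbb E\|\bar p-p\|_1\le47\min\Big(1,\sqrt{K/N}\Big).$$
*The infimum includes estimators that know the class and its parameters $m_t$, $m$ and $\beta$.*

In particular, fitting the correct Dirichlet likelihood with known concentration can improve the worst-case error by at most a constant factor. The third class shows the effect of discreteness. When $\beta=1$, a period with $m\ge2$ units is worth order $\min(K,\log m)$ independent labels.

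We next ask how many hierarchies must be averaged. Let $H(p)=\sum_ip_i\ln(1/p_i)$. The proof of the following theorem is in Appendix B.4.

**Theorem 4.3 (Number of hierarchies).**

*(a) Suppose every $M_t$ is infinite and $n\ge\max(14,\log_2K)$. For every $p$,*
$$\big(\mathbb E\|\bar p^{(B)}-p\|_1\big)^2\le\frac Cn\Big(1+\frac{\log K}B\Big).$$
*If $\max_ip_i\le4\min_ip_i$, the same bound holds for $\mathbb E\chi^2(\bar p^{(B)})$.*

*(b) Suppose the $y_t$ are i.i.d. $\mathrm{Dir}(p)$. Fix any $B$ hierarchies, of any shapes and degrees, and let $\hat p$ be a fixed convex combination of their estimates (1). Then*
$$\liminf_{n\to\infty}n\,\mathbb E\chi^2(\hat p)\ge\frac{H(p)}{2B}-\frac1{16}.$$
*If $B=1$ and $p$ is uniform, then also $\liminf_n\sqrt n\,\mathbb E\|\hat p-p\|_1\ge\sqrt{(\ln K)/\pi}$.*

For $\mathrm{Dir}(1/K,\dots,1/K)$ shares and large $n$, the quantity $n\,\mathbb E\chi^2$ is therefore $(K-1)/2$ for the flat rule and $\Theta(\log K)$ for the best single hierarchy. To make it $O(1)$, order $\log K$ hierarchies are necessary and sufficient. This also removes the cap in Corollary 4.2 of Das et al.

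**Corollary 4.4.** *Let the parent equal $\theta_0^\top x_t$ plus independent centered noise of variance $\sigma^2$, with $x_t$ i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and $\theta_0^\top\Sigma\theta_0=\sigma^2$. Let the shares be i.i.d. $\mathrm{Dir}(1/K,\dots,1/K)$, independent of the covariates and the noise. Predict child $i$ with coefficients $\bar p^{(B)}_i\hat\theta_0$, where $\bar p^{(B)}$ is computed from the shares and $\hat\theta_0$ is the least squares estimate at the parent.*

*If $n\ge\max(14,2d+2,\log_2K)$ and $B\ge\log_2K$, the total expected excess risk is within a constant factor of that obtained with $p$ known. The risk of bottom-up least squares is larger by a factor $\Omega(K)$, for every $d\ge1$.*

Finally, we let the proportions vary. Although a random hierarchy has about $\log K$ levels, the resulting bias does not accumulate across them.

**Theorem 4.5 (Varying and predicted proportions).** *Suppose every $M_t$ is infinite, and the labels are independent with law $p_t$ in period $t$.*

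*(a) If $|\ln(p_{t,i}/p_i)|\le\gamma$ for all $t$ and $i$, then $\mathbb E\|\bar p-p\|_1\le C(\gamma+n^{-1/2})$.*

*(b) Let $x_t$ be i.i.d. uniform on $[0,1]^d$. Suppose that, given the covariates, the model holds with $p_t=p(x_t)$, where each $\ln p_i(\cdot)$ is $\Lambda$-Lipschitz in the sup norm. Let $\bar p(x)$ be computed from the periods with $\|x_t-x\|_\infty\le n^{-1/(d+2)}$, and be uniform if there are none. Then for every $x\in[0,1]^d$,*
$$\mathbb E\|\bar p(x)-p(x)\|_1\le C(1+\Lambda)\,n^{-1/(d+2)}.$$

The corollary and this theorem are proved in Appendices B.5 and B.6.

## 5 Conclusion

Averaging over uninformative hierarchies turns historical proportions into a minimax optimal estimator. The gain comes from renormalizing within groups, which recovers the information in small orders.

The results are theoretical, and we have not tested them on forecasting benchmarks. Their main assumption is that the size of an order is independent of its destination within the family. Without it, $\bar p$ need not converge to the mean shares. Two questions remain open: whether Theorems 4.3(a) and 4.5 extend to data with zeros, and whether hierarchies chosen from the data can avoid the lower bound of Theorem 4.3(b).

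## References

- D. Blackwell and J. MacQueen (1973). Ferguson distributions via Pólya urn schemes. *Annals of Statistics*.
- Y. Chen and R. Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.
- R. Connor and J. Mosimann (1969). Concepts of independence for proportions with a generalization of the Dirichlet distribution. *JASA*.
- A. Das, W. Kong, B. Paria and R. Sen (2022). Dirichlet proportions model for hierarchically coherent probabilistic forecasting. arXiv:2204.10414.
- C. Elkan (2006). Clustering documents with an exponential-family approximation of the Dirichlet compound multinomial distribution. *ICML*.
- E. Frank and S. Kramer (2004). Ensembles of nested dichotomies for multi-class problems. *ICML*.
- C. Gross and J. Sohl (1990). Disaggregation methods to expedite product line forecasting. *Journal of Forecasting*.
- B. Hajek, S. Oh and J. Xu (2014). Minimax-optimal inference from partial rankings. arXiv:1406.5638.
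- Y. Han, J. Jiao and T. Weissman (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. arXiv:1411.1467.
- J. Kuntz, F. Crucinio and A. Johansen (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing*.
- V. Moretti, C. Alippi and A. Cini (2026). Learning to forecast on multiple spatiotemporal hierarchies. arXiv:2610.21414.
- X. Nguyen (2016). Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. arXiv:1301.0802.
- J. Pitman (1996). Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory*.
- J. Sethuraman (1994). A constructive definition of Dirichlet priors. *Statistica Sinica*.
- L. Zambon, D. Azzimonti and G. Corani (2026). End-to-end probabilistic hierarchical forecasting of large hierarchies via probabilistic top-down. arXiv:2606.26774.
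- B. Zhang, A. Panagiotelis and H. Li (2024). Constructing hierarchical time series through clustering: is there an optimal way for forecasting? arXiv:2404.06064.

## Appendix A. Related Work

**Top-down forecasting and ensembles of trees.** The closest risk analysis we know is that of Das et al. (2022), which concerns the flat rule. Zambon et al. (2026) develop a top-down sampling method suited to low counts. Our estimator is an ensemble of nested dichotomies in the sense of Frank and Kramer (2004), with historical proportions at each split. The findings of Zhang et al. (2024) and Moretti et al. (2026) concern other forecasters, and our theorems do not cover those methods.

**Estimating proportions.** The rate $\sqrt{K/N}$ for $N$ observed labels is classical; see Han et al. (2015). Elkan (2006) approximates the sparse Dirichlet–multinomial by a family whose sufficient statistics are indicators of nonzero counts, which anticipates the role of $\nu_i$. Nguyen (2016) studies posterior concentration for a Dirichlet base measure. When order sizes are widely separated, sorting the totals gives a Plackett–Luce ranking, for which Hajek et al. (2014) give rates with bounded parameters. Each of these works fixes a sampling model. Theorem 4.1 holds for all order sizes and all $p$.

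**Techniques.** The variance advantage of products of averages under independence is studied by Kuntz et al. (2022). Conditioning a measure on shrinking random sets is a localization scheme in the sense of Chen and Eldan (2022). We also use size-biasing, Assouad's method, and the neutrality of the Dirichlet distribution (Connor and Mosimann, 1969).

## Appendix B. Proofs

Throughout, let
$$f(x)=\sqrt{x(1-x)},\qquad\Psi(u)=\sum_iu_if(u_i),\qquad\phi(x)=\arcsin\sqrt x,\qquad c_0=1-\frac1{\sqrt2}=\frac1{2+\sqrt2}.$$
If $V$ is a sum of independent Bernoulli variables with total mean $\nu$, then
$$\mathbb E\frac1{1+V}=\int_0^1\mathbb Es^V\,ds\le\int_0^1e^{-\nu(1-s)}ds\le\frac1\nu.$$
Hence
$$\mathbb E\frac1{\max(1,V)}\le\frac2{\max(1,\nu)}.\tag{2}$$

### B.1 A decomposition and three lemmas

Fix the sizes and a path $[K]=A_0\supseteq A_1\supseteq\cdots$ in a hierarchy. Let $O_\ell$ be the set of orders with label in $A_\ell$, and let $\mathcal F_\ell=\sigma(O_0,\dots,O_\ell)$. Both $n_{A_\ell}$ and
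$$X_\ell=\hat p^T(A_\ell)/p(A_\ell)$$
are $\mathcal F_\ell$-measurable. Put $\delta_A=\hat a_A-p_A$, with $\delta_A=0$ when $n_A=0$.

**Lemma B.1.** *Write $A=A_\ell$. For $S\subseteq A$,*
$$\mathbb E[\delta_A(S)\mid\mathcal F_\ell]=0,\qquad\mathbb E[\delta_A(S)^2\mid\mathcal F_\ell]\le\frac{f(p_A(S))^2}{\max(1,n_A)}.\tag{3}$$
*Moreover,*
$$\mathbb EX_\ell=1,\qquad\mathbb E\frac{X_\ell}{\max(1,n_A)}\le\mathbb E\frac1{\max(1,n_A)}.\tag{4}$$

*Proof.* Given $\mathcal F_\ell$, the labels in $O_\ell$ are i.i.d. with law $p_A$. Suppose $n_A\ge1$. An order $o\in O_\ell$ from period $t$ has weight $\lambda_o=w_o/(n_Ay_t(A))$ in
$$\hat a_A(S)=\sum_{o\in O_\ell}\lambda_o\mathbf 1\{Z_o\in S\}.$$
The weights are $\mathcal F_\ell$-measurable, sum to one, and are at most $1/n_A$. This proves (3).

Let $q=p_A(A_{\ell+1})$. Given $\mathcal F_\ell$, the set $O_{\ell+1}$ retains each order of $O_\ell$ independently with probability $q$, and
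$$X_{\ell+1}=X_\ell\sum_{o\in O_\ell}\lambda_o\frac{\mathbf 1\{o\in O_{\ell+1}\}}q.$$
Both sides vanish when $O_\ell$ is empty. Thus $X_\ell$ is a martingale with mean one.

We show by induction that $\mathbb E[X_\ell F(O_\ell)]\le\mathbb EF(O_\ell)$ for every bounded measurable $F$ that is nonincreasing under inclusion. There is equality at $\ell=0$. Let $G(O)$ be the expectation of $F$ on a $q$-thinning of $O$. Then $G$ is also nonincreasing. For $o\in O_\ell$,
$$\mathbb E\Big[\frac{\mathbf 1\{o\in O_{\ell+1}\}}qF(O_{\ell+1})\,\Big|\,\mathcal F_\ell\Big]=\mathbb E[F(O_{\ell+1}\cup\{o\})\mid\mathcal F_\ell]\le G(O_\ell).$$
Therefore
$$\mathbb E[X_{\ell+1}F(O_{\ell+1})]\le\mathbb E[X_\ell G(O_\ell)]\le\mathbb EG(O_\ell)=\mathbb EF(O_{\ell+1}).$$
To get (4), take $F(O)=1/\max(1,\text{number of periods represented in }O)$. ∎

We now decompose the error by level. For the random hierarchy, let
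$$v_\ell=\sum_{A\in\mathcal P_\ell}\hat p^T(A)\,p_A.$$
Then $v_0=p$, and $v_\ell=\hat p^T$ for all large $\ell$.

Consider a cell $A\in\mathcal P_\ell$. Write $u=p_A$ and $\delta=\delta_A$, let $(\varepsilon_j)_{j\in A}$ be the next signs, and put
$$W=\sum_ju_j\varepsilon_j,\qquad D=\sum_j\delta_j\varepsilon_j.$$
The new cell containing $i$ has $u$-mass $(1+\varepsilon_iW)/2>0$. Since $\delta$ sums to zero, that cell has $\delta$-mass $\varepsilon_iD/2$. Hence
$$(v_{\ell+1}-v_\ell)_i=\hat p^T(A)\,u_i\,\frac{\varepsilon_iD}{1+\varepsilon_iW}.$$
Define $(Q_u\delta)_i=u_i\,\mathbb E_\varepsilon[\varepsilon_iD/(1+\varepsilon_iW)]$ for $i\in A$, and zero elsewhere. The next signs are independent of the earlier ones, so bounded convergence gives
$$\bar p-p=\sum_{\ell\ge0}\mathbb E_T\sum_{A\in\mathcal P_\ell}\hat p^T(A)\,Q_{p_A}\delta_A.\tag{5}$$
This identity holds for every data set. Using $1/(1+x)=1-x+x^2/(1+x)$, we also obtain
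$$(Q_u\delta)_i=u_i\Big(\delta_i-\sum_ju_j\delta_j+\mathbb E_\varepsilon\frac{\varepsilon_iDW^2}{1+\varepsilon_iW}\Big).\tag{6}$$

The next lemma shows that averaging over a split removes most of the error when the cell's mass is spread over many children.

**Lemma B.2.** *Let $u$ be a positive probability vector. Let $\delta$ be a random vector with zero sum such that $\mathbb E|\delta(S)|\le\eta f(u(S))$ for all $S$. Then $\mathbb E\|Q_u\delta\|_1\le\eta\Psi(u)/c_0$.*

*Proof.* Each nonempty side of the split contributes $1/2$ to $\sum_iu_i/(1+\varepsilon_iW)$, so this sum is at most one. By (6),
$$\|Q_u\delta\|_1\le2\sum_iu_i|\delta_i|+\mathbb E_\varepsilon\big[W^2|D|\big].$$
The first term has expectation at most $2\eta\Psi(u)$.

For fixed signs, $D=2\delta(\{j:\varepsilon_j=1\})$, so $\mathbb E|D|\le\eta\sqrt{1-W^2}$. Let $s=\mathbb E_\varepsilon W^2=\sum_iu_i^2$. The function $x\sqrt{1-x}$ is concave on $[0,1]$, and $1-s\le1-u_i^2\le2(1-u_i)$ for every $i$. Therefore
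$$\mathbb E_\varepsilon\big[W^2\sqrt{1-W^2}\big]\le s\sqrt{1-s}\le\sqrt2\sum_iu_i^2\sqrt{1-u_i}\le\sqrt2\,\Psi(u).$$
Adding the two terms proves the lemma. ∎

The last lemma shows that these contributions are summable over levels, uniformly in $K$ and $p$.

**Lemma B.3.** *Let $A_\ell(i)$ be the cell of $\mathcal P_\ell$ containing $i$, and let $U_{i,\ell}=p_i/p(A_\ell(i))$. Given the first $\ell$ signs of all children,*
$$\mathbb E_\varepsilon\,\phi(U_{i,\ell+1})\ge\phi(U_{i,\ell})+c_0f(U_{i,\ell}).\tag{7}$$
*Consequently $\sum_\ell\mathbb E_Tf(U_{i,\ell})\le\pi/(2c_0)$.*

*Proof.* Let $x=1/U_{i,\ell}-1$. Each other member of the cell stays with $i$ with probability $1/2$, so the next value of $x$ has mean $x/2$. The function $\phi(1/(1+x))=\pi/2-\arctan\sqrt x$ is convex in $x$. By Jensen's inequality its expected increase is at least
$$\arctan\sqrt x-\arctan\sqrt{x/2}\ge c_0\frac{\sqrt x}{1+x}=c_0f(U_{i,\ell}).$$
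Sum over $\ell$ and use $0\le\phi\le\pi/2$. ∎

### B.2 Proof of Theorem 4.1

Unbiasedness is the first statement in (4).

Suppose there are numbers $\eta_i$ such that, for every path ending at $A=A_\ell$,
$$\mathbb E\big[X_\ell\|Q_{p_A}\delta_A\|_1\big]\le\frac{\Psi(p_A)}{c_0}\min_{i\in A}\eta_i.\tag{8}$$
We have $p(A)\Psi(p_A)=\sum_{i\in A}p_if(U_{i,\ell})$. So (5) and Lemma B.3 give
$$\mathbb E\|\bar p-p\|_1\le\frac1{c_0}\sum_ip_i\eta_i\sum_\ell\mathbb E_Tf(U_{i,\ell})\le\frac\pi{2c_0^2}\sum_ip_i\eta_i\le18.32\sum_ip_i\eta_i.\tag{9}$$

To verify (8), condition on the sizes and on $\mathcal F_\ell$. By (3), Lemma B.2 applies with $\eta=\max(1,n_A)^{-1/2}$. Now average over everything, including the sizes. By Cauchy–Schwarz and (4),
$$\mathbb E\frac{X_\ell}{\sqrt{\max(1,n_A)}}\le\Big(\mathbb E\frac{X_\ell}{\max(1,n_A)}\Big)^{1/2}\le\Big(\mathbb E\frac1{\max(1,n_A)}\Big)^{1/2}.$$
The variable $n_A$ is a sum of independent Bernoulli variables, and its mean is at least $\nu_i$ for each $i\in A$. By (2), inequality (8) holds with $\eta_i=\sqrt{2/\max(1,\nu_i)}$. Finally, $18.32\sqrt2<26$. ∎

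### B.3 Proof of Theorem 4.2

#### B.3.1 Upper bounds

The error never exceeds 2, so it suffices to prove the bound $47\sqrt{K/N}$.

In class 1, condition on the sizes. Then $\Pr(y_{t,i}>0)\ge1-e^{-m_tp_i}$. In class 3,
$$\Pr(y_{t,i}>0)=1-\prod_{j=0}^{m-1}\Big(1-\frac{p_i\beta}{\beta+j}\Big)\ge1-e^{-\mu p_i}.$$
Use $1-e^{-x}\ge(1-e^{-1})\min(1,x)$ and $\min(1,ab)\ge\min(1,a)\min(1,b)$. In both classes,
$$\nu_i\ge(1-e^{-1})\min(1,Kp_i)\,N/K.$$
Since $\sum_i\max(p_i,1/K)\le2$, Theorem 4.1 and Cauchy–Schwarz give
$$\mathbb E\|\bar p-p\|_1\le26\Big(\sum_i\frac{p_i}{\nu_i}\Big)^{1/2}\le26\sqrt{\frac{2K}{(1-e^{-1})N}}\le47\sqrt{K/N}.$$

In class 2, represent $y_t$ by normalized independent gamma variables. The proportions within $A=A_\ell$ are Dirichlet with concentration $\beta p(A)$. They are independent of $y_t(A)$ and of the coordinates outside $A$. Thus $\delta_A$ is independent of $X_\ell$, and
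$$\mathbb E\,\delta_A(S)^2=\frac{f(p_A(S))^2}{n(1+\beta p(A))}.$$
By Lemma B.2, (8) holds with $\eta_i=(n(1+\beta p_i))^{-1/2}$. Cauchy–Schwarz and the concavity of $x/(1+\beta x)$ give
$$\sum_ip_i\eta_i\le\big(n(1+\beta/K)\big)^{-1/2}=\sqrt{K/N}.$$
Apply (9).

#### B.3.2 Lower bounds

Let $k=\lfloor K/2\rfloor$ and $0<\tau\le1/2$. For $\omega\in\{\pm1\}^k$, set
$$p_{2j-1}=\frac{1+\omega_j\tau}K,\qquad p_{2j}=\frac{1-\omega_j\tau}K.$$
If $K$ is odd, set $p_K=1/K$. We bound the Kullback–Leibler divergence caused by flipping one $\omega_j$.

For a single label, the divergence is
$$\frac{2\tau}K\ln\frac{1+\tau}{1-\tau}\le\frac{8\tau^2}K.\tag{10}$$

For one $\mathrm{Dir}(\beta p)$ vector, it is at most the divergence between the underlying gamma vectors. The flip swaps two shapes, $a=\beta(1+\tau)/K$ and $b=\beta(1-\tau)/K$. Let $\psi$ be the digamma function, which satisfies $\psi'(x)\le x^{-2}+x^{-1}$. The divergence is at most
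$$(a-b)(\psi(a)-\psi(b))\le(a-b)^2(b^{-2}+b^{-1})\le16\tau^2(1+\beta/K).\tag{11}$$

We apply these bounds to each class.

- In class 1, take independent periods. Use $m_t$ unit orders when $m_t\le K$, and a $\mathrm{Dir}(p)$ vector otherwise.
- In class 2, use (11) directly.
- In class 3, revealing the sizes and labels bounds the divergence per period by $8\tau^2\mu/K$. Revealing the latent Dirichlet vector instead bounds it by $32\tau^2$, because $\beta\le K$.

In every case the total divergence is at most $32\tau^2N/K$.

Choose $\tau=\min(1/2,\sqrt{K/N}/8)$. By Pinsker's inequality, neighboring hypotheses have total variation distance at most $1/2$. Under a uniform prior on $\omega$, any guess of $\omega_j$ is therefore wrong with probability at least $1/4$.

Guess $\omega_j$ by the sign of $\hat p_{2j-1}-\hat p_{2j}$. A wrong guess costs at least $2\tau/K$ in $\ell_1$ error on that pair. The average risk is at least
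$$\frac{k\tau}{2K}\ge\frac\tau6\ge\frac1{48}\min\big(1,\sqrt{K/N}\big).\qquad∎$$

### B.4 Proof of Theorem 4.3

#### B.4.1 Sufficiency

Here $n_A=n$ almost surely for every cell.

**The cost of using $B$ hierarchies.** Fix the signs, and let $h$ be the first level at which all cells are singletons. Suppose a cell $A$ splits into $S$ and $A\setminus S$, with $q=p_A(S)$. Its contribution to $\sum_A\hat p^T(A)^2/p(A)$ is multiplied by
$$1+\frac{\delta_A(S)^2}{q(1-q)}.$$
By (3), this factor has conditional mean at most $1+1/n$. Hence
$$\mathbb E[\chi^2(\hat p^T)\mid\text{signs}]\le e^{h/n}-1\le(h/n)e^{h/n}.$$

A union bound over pairs of children gives $\Pr(h>j)\le K^22^{-j}$. So $h$ is stochastically at most $\lceil2\log_2K\rceil$ plus a geometric variable with parameter $1/2$. Since $n\ge\max(14,\log_2K)$, it follows that $\mathbb E\chi^2(\hat p^T)\le C\log K/n$.

Given the data, the $B$ estimates are i.i.d. with mean $\bar p$. Therefore
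$$\mathbb E\sum_i\frac{(\bar p^{(B)}_i-\bar p_i)^2}{p_i}\le\frac{\mathbb E\chi^2(\hat p^T)}B\le\frac{C\log K}{nB}.\tag{12}$$
Together with Theorem 4.1, this proves the $\ell_1$ statement.

**The squared error of $\bar p$.** Assume $\max_ip_i\le4\min_ip_i$. By (12), it remains to show that $\mathbb E(\bar p_i/p_i-1)^2\le C/n$ for each $i$.

Consider a cell $A\ni i$ with $k\ge2$ members. The entries of $u=p_A$ lie in $[1/(4k),4/k]$. Let $q=(1+\varepsilon_iW)/2$. The next cell of $i$ has $1+\mathrm{Bin}(k-1,1/2)$ members, and the reciprocal of this number has mean at most $2/k$. Thus
$$\mathbb E_\varepsilon[1/q]\le8,\qquad\mathbb E_\varepsilon W^2\le4/k.$$

We bound the three terms in the parentheses of (6) in $L^2$, conditionally on $\mathcal F_\ell$. By (3), the first two are each at most $2/\sqrt{kn}$. The third is at most
$$\frac1{\sqrt n}\,\mathbb E_\varepsilon\frac{W^2\sqrt{1-W^2}}{1+\varepsilon_iW}\le\frac1{\sqrt n}\,\mathbb E_\varepsilon\frac{|W|}{\sqrt q}\le\sqrt{\frac{32}{kn}}.$$
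Their sum is at most $10/\sqrt{kn}$. A singleton cell contributes zero.

Along the path of $i$, (3) shows that one step multiplies the second moment of $X_\ell$ by at most $1+(1/q-1)/n$. Averaging over the signs gives $\mathbb EX_\ell^2\le(1+7/n)^\ell$.

Let $k_\ell=|A_\ell(i)|$, which has law $1+\mathrm{Bin}(K-1,2^{-\ell})$, and let $L=\log_2K$. Then
$$\mathbb E\frac{\mathbf 1\{k_\ell\ge2\}}{k_\ell}\le\min\big(2^\ell/K,\ K2^{-\ell}\big)=2^{-|\ell-L|}.$$
Apply Minkowski's inequality to (5), followed by Cauchy–Schwarz over the signs:
$$\|\bar p_i/p_i-1\|_{L^2}\le\frac{10}{\sqrt n}\sum_{\ell\ge0}(1+7/n)^{\ell/2}\,2^{-|\ell-L|/2}.$$
Since $n\ge\max(14,L)$, we have $(1+7/n)^\ell\le e^7(3/2)^{\max(0,\ell-L)}$. The sum is therefore bounded by a universal constant. This proves (a).

#### B.4.2 Necessity

By scale invariance, we may take the $y_{t,i}$ to be independent gamma variables with shape $p_i$ and rate one. Let $y$ denote one period. For a hierarchy $T$, define
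$$\xi^T_i=\sum_{(A,S)}\Big(\frac{y(S)}{p_A(S)\,y(A)}-1\Big),$$
where the sum runs over the parent–child pairs on the path to $i$. By the central limit theorem and the delta method, the vectors $\sqrt n\,(\hat p^{T_b}_i/p_i-1)_i$ converge jointly to centered Gaussians with the covariances of the $\xi^{T_b}$.

**Variances.** The ratios $y(S)/y(A)$ along a path are independent beta variables. With $q=p_A(S)$, the corresponding term of $\xi_i^T$ has variance
$$\frac{1/q-1}{1+p(A)}\ge\frac12\ln\frac1q.$$
Summing along the path gives
$$\mathbb E(\xi^T_i)^2\ge\tfrac12\ln(1/p_i).\tag{13}$$
A centered Gaussian with standard deviation $\sigma$ has mean absolute value $\sigma\sqrt{2/\pi}$. So (13) and Fatou's lemma prove the $\ell_1$ statement.

**Covariances.** Use the inner product $\langle g,g'\rangle=\sum_ip_ig_ig_i'$ and its norm. We claim that any two hierarchies satisfy
$$\mathbb E\langle\xi^T,\xi^{T'}\rangle\ge-\frac1{16}.\tag{14}$$

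For an internal node $A$ of $T$, let $\Pi_A$ be the orthogonal projection onto the mean-zero functions that vanish outside $A$ and are constant on each child of $A$. These projections are mutually orthogonal, and they sum to the projection onto all mean-zero functions. With $z_i=y_i/p_i$,
$$\xi^T=\sum_A\frac{p(A)}{y(A)}\,\Pi_Az.$$

Fix internal nodes $A$ of $T$ and $A'$ of $T'$, with projections $\Pi$ and $\Pi'$. Write
$$\frac1{y(A)y(A')}=\int_0^\infty\!\!\int_0^\infty e^{-sy(A)-s'y(A')}\,ds\,ds'.$$
Fubini's theorem applies below because $\Pi z/y(A)$ and $\Pi'z/y(A')$ are bounded. The exponential has expectation $J(s,s')\le(1+s)^{-p(A)}$.

Under the law tilted by this exponential, the $z_i$ are independent with mean $1/r_i$ and variance $1/(p_ir_i^2)$, where $r=1+s\mathbf 1_A+s'\mathbf 1_{A'}$. We compute the tilted expectation of $\langle\Pi z,\Pi'z\rangle$ in two parts.

Only coordinates in $A\cap A'$ contribute to the variance part, which equals $\mathrm{tr}(\Pi\Pi')/(1+s+s')^2$. For the mean part, $\Pi$ annihilates functions that are constant on $A$, so
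$$\Pi(1/r)=-\frac{s'}{(1+s)(1+s+s')}\,\Pi\mathbf 1_{A'},$$
and symmetrically for $\Pi'$. The tilted expectation is thus
$$\frac{\mathrm{tr}(\Pi\Pi')+\theta\,\langle\Pi\mathbf 1_{A'},\Pi'\mathbf 1_A\rangle}{(1+s+s')^2},\qquad\theta=\frac{ss'}{(1+s)(1+s')}\in[0,1].$$

Let $\rho$ be the Hilbert–Schmidt norm of $\Pi\Pi'$, so that $\rho^2=\mathrm{tr}(\Pi\Pi')$. Let $g=\|\Pi\mathbf 1_{A'}\|\,\|\Pi'\mathbf 1_A\|$. The inner product in the numerator has absolute value at most $\rho g$. The numerator is therefore at least $\rho^2-\rho g\ge-g^2/4$. Also,
$$\int_0^\infty\!\!\int_0^\infty\frac{J(s,s')}{(1+s+s')^2}\,ds'\,ds\le\int_0^\infty(1+s)^{-1-p(A)}ds=\frac1{p(A)}.$$
Summing over pairs of nodes gives
$$\mathbb E\langle\xi^T,\xi^{T'}\rangle\ge-\frac14\sum_{A'}p(A')\sum_A\|\Pi_A\mathbf 1_{A'}\|^2\,\|\Pi'_{A'}\mathbf 1_A\|^2.\tag{15}$$

Three bounds complete the estimate. In them, $S$ ranges over the children of $A'$.

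- The quantity $\|\Pi'_{A'}\mathbf 1_A\|^2$ equals $\min_c\sum_Sp(S)\big(p(A\cap S)/p(S)-c\big)^2$. Choosing $c$ to match the heaviest child bounds it by $p(A')-\max_Sp(S)$.
- By orthogonality, $\sum_A\|\Pi_A\mathbf 1_{A'}\|^2=p(A')(1-p(A'))\le1/4$.
- We have $p(A')\big(p(A')-\max_Sp(S)\big)\le p(A')^2-\sum_Sp(S)^2$. The right side telescopes over $T'$ to at most one.

Substituting these in (15) proves (14).

Let $\lambda_b$ be the convex weights, so that $\sum_b\lambda_b^2\ge1/B$. Fatou's lemma, (13) and (14) give
$$\liminf_nn\,\mathbb E\chi^2(\hat p)\ge\mathbb E\Big\|\sum_b\lambda_b\xi^{T_b}\Big\|^2\ge\frac{H(p)}{2B}-\frac1{16}.\qquad∎$$

### B.5 Proof of Corollary 4.4

The excess risk of coefficients $\hat\theta_i$ is $(\hat\theta_i-p_i\theta_0)^\top\Sigma(\hat\theta_i-p_i\theta_0)$. Das et al. (2022, Theorem 4.1 and its proof) show that $\hat\theta_0$ has expected excess risk $R=\sigma^2d/(n-d-1)$. They also show that bottom-up least squares has total expected excess risk at least $R\sum_i\mathbb Ea_{t,i}^2$, where $a_t$ is the share vector. Here that bound is at least $R/2$.

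The estimate $\bar p^{(B)}$ is unbiased and independent of $\hat\theta_0$. Its total expected excess risk is therefore
$$\frac RK+(\sigma^2+R)\,\mathbb E\|\bar p^{(B)}-p\|_2^2.$$
The first term is the risk with $p$ known. By Theorem 4.3(a), the last expectation is at most $C/(nK)$. Since $\sigma^2/n\le R\le\sigma^2$, the total is at most $CR/K$. ∎

### B.6 Proof of Theorem 4.5

**(a)** Condition on the sizes, and put $\zeta=e^{2\gamma}-1$. The error is at most 2, so we may assume $\zeta\le1/40$.

For a cell $A=A_\ell$, write $u=p_A$ and $r=\frac1n\sum_t(p_t)_A$. For nonempty $S\subseteq A$, each ratio $(p_t)_A(S)/u(S)$ lies in $[1-\zeta,1+\zeta]$. Applying this to $S$ and to its complement gives $|r(S)-u(S)|\le\zeta f(u(S))$.

All periods are active. Given $\mathcal F_\ell$, the labels in $A$ are independent, with law $(p_t)_A$ in period $t$. As in Lemma B.1, $\hat a_A(S)$ then has conditional mean $r(S)$ and conditional variance at most $(1+\zeta)^2f(u(S))^2/n$. So Lemma B.2 applies with $\eta=\zeta+(1+\zeta)/\sqrt n$, and (5) gives
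$$\mathbb E\|\bar p-p\|_1\le\frac\eta{c_0}\sum_\ell\mathbb E\sum_{A\in\mathcal P_\ell}\hat p^T(A)\Psi(p_A).\tag{16}$$

The masses $\hat p^T(A)$ are no longer unbiased, so we bound this sum with a potential. Let $\Phi(u)=\sum_iu_i\phi(u_i)\in[0,\pi/2]$. We first show that
$$\min\big(\Phi(u),\ \pi/2-\Phi(u)\big)\le5\Psi(u).\tag{17}$$
For $x\le1/2$ we have $\phi(x)\le\frac\pi2f(x)$. This proves (17) when every $u_i\le1/2$. If instead $u_j>1/2$, then
$$\frac\pi2-\Phi(u)\le u_j\phi(1-u_j)+\frac\pi2(1-u_j)\le\frac{3\pi}2u_jf(u_j)\le5\Psi(u).$$

Let $S$ range over the nonempty sides of the next split of $A$. By (7),
$$\mathbb E_\varepsilon\sum_Su(S)\Phi(p_S)\ge\Phi(u)+c_0\Psi(u).$$
Let $\Phi'=\mathbb E_\varepsilon\sum_Sr(S)\Phi(p_S)$. Comparing $r(S)$ with $u(S)$ gives both
$$\Phi'\ge(1-\zeta)\big(\Phi(u)+c_0\Psi(u)\big)\quad\text{and}\quad\frac\pi2-\Phi'\le(1+\zeta)\Big(\frac\pi2-\Phi(u)-c_0\Psi(u)\Big).$$
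Using the better of the two together with (17),
$$\Phi'-\Phi(u)\ge\big((1-\zeta)c_0-5\zeta\big)\Psi(u)\ge\frac{c_0}2\Psi(u).$$

Now set $G_\ell=\mathbb E\sum_{A\in\mathcal P_\ell}\hat p^T(A)\Phi(p_A)$, which lies in $[0,\pi/2]$. The last inequality gives
$$G_{\ell+1}-G_\ell\ge\frac{c_0}2\,\mathbb E\sum_{A\in\mathcal P_\ell}\hat p^T(A)\Psi(p_A).$$
So the sum over $\ell$ in (16) is at most $\pi/c_0$. Since $\eta\le C(\gamma+n^{-1/2})$, this proves (a).

**(b)** Let $h=n^{-1/(d+2)}$, and let $V$ be the number of selected periods. Then $V$ is binomial with mean at least $nh^d$. Conditionally on the covariates, part (a) applies with $\gamma=\Lambda h$, and the error is at most 2 when $V=0$. By (2),
$$\mathbb E\|\bar p(x)-p(x)\|_1\le C\Big(\Lambda h+\mathbb E\max(1,V)^{-1/2}\Big)\le C\big(\Lambda h+(nh^d)^{-1/2}\big)=C(1+\Lambda)\,n^{-1/(d+2)}.\qquad∎$$
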